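# Local Minimax Limits of Lossless Anti-Distillation Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossless anti-distillation sampler gives each account exact, independent samples from a teacher model while correlating different accounts. We ask how much error the best such sampler can force on an arbitrary adaptive distiller with $K$ accounts of $T$ queries each. We treat every smooth $d$-parameter teacher family on finite query and response sets. The regime is local: $T$ is large, and the teacher lies within distance $r$ of a public base model, where $T^{-1/2}\ll r\ll T^{-1/4}$. There the minimax excess cross-entropy lies between $c\Lambda_K/T$ and $C\log^2(2d)\,\Lambda_K/T$, where $\Lambda_K$ is the value of a convex program in the Fisher matrices of the queries. For $K\ge 3d^2$, including unlimited accounts, it equals $(\Lambda_\infty+o(1))/(2T)$. The sharp constant comes from a sampler that is exactly lossless although, with probability close to one, it answers all accounts from a single Gaussian-perturbed copy of the weights. The upper bounds come from an attack that works against every lossless sampler, including those that monitor all accounts jointly.

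## 1 Introduction

A provider can limit the number of queries per account, but a distiller can open more accounts. Diao et al. (2026) proposed a defense that costs an individual user nothing. Their method, Lossless Anti-Distillation Sampling (LADS), reuses random seeds across accounts for queries in the same semantic bucket. Each account sees the undefended model, while the pooled data are dependent.

Their analysis bounds from above the generalization gap of one training objective. In the conditional case it assumes i.i.d. queries from $N$ tight clusters, and it suggests an effective sample size of $NT$. A security guarantee needs a lower bound that holds for every way of querying and learning. The authors point out that they have no formal guarantee against a distiller that adapts to the defense. It is also unclear whether sharing seeds within buckets is the right coupling.

We optimize over all lossless samplers and all distillers. Throughout, the teachers form a smooth parametric family on finite query and response sets, and lie near a public base model. We assume nothing about clusters.

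**The value of $K$ accounts.** We define a number $\Lambda_K$ from the Fisher matrices of the queries. For large $T$ and a neighborhood of radius $T^{-1/2}\ll r\ll T^{-1/4}$, the best enforceable excess loss is $\Lambda_K/T$ up to a factor $O(\log^2 2d)$ (Theorem 4). This holds for each family separately and for every $K$. For $K\ge3d^2$ we determine the leading constant.

**Defenses against adaptive distillers.** For large $T$, a provider can add Gaussian noise to its weights once and, outside an event of small probability, serve everyone from the noisy copy. Each account still sees exactly the original model (Theorem 5). A second, explicit sampler gives the lower bound for a specified $K$ (Theorem 6). Both results are nonasymptotic, with conditions on $T$ stated through a Gaussian width.

**An attack on every coupling.** The distiller first spreads its budget over many queries and then repeatedly discards a random half of them. Most of the cross-account correlation then enters its estimate with random signs that the provider cannot anticipate (Theorem 7).

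## 2 Related Work

**Anti-distillation.** The closest work is Diao et al. (2026), whose threat model and notion of losslessness we adopt. Other defenses change the output distribution (Savani et al., 2025; Allouah et al., 2026), and their measured effect depends on the attacker's budget (Libon et al., 2026). Ghazi, Manurangsi and Steinke (2026) show that an unbounded distiller with enough queries defeats any server that stays accurate conditionally on the whole interaction. They then construct computationally secure defenses. Losslessness constrains one account at a time, which leaves room for our information-theoretic bounds.

**Least informative couplings.** Minimizing the information in several sources with given marginals defines union information (Bertschinger et al., 2014). Kolchinsky (2026), building on Hansen and Torgersen (1974), solves this problem for a fixed list of Gaussian channels by a smallest enclosing ellipsoid. Our program for $K=\infty$ has the same geometry. De Oliveira, Ishii and Lin (2021) characterize optimal decisions under unknown correlation for fixed finite experiments. Covariance intersection (Julier and Uhlmann, 1997) treats linear fusion under unknown correlation, and Andersson et al. (2025) couple several private releases of a statistic. In our problem the distiller chooses the experiments adaptively, and the provider must couple them online.

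**Simulation from Gaussian observations.** Approximating smooth experiments by Gaussian shifts is classical (Le Cam, 1986). Lou, Bresler and Pananjady (2025) give approximate reductions from one Gaussian observation to non-Gaussian targets. We need exact simulation for all adaptive strategies at once. The Gaussian update in Algorithm 1 is a vector version of the online simulation of Smith and Thakurta (2022). Its acceptance step combines ideas from Bernoulli factories (Dughmi et al., 2017) and random Fourier features (Rahimi and Recht, 2007).

**Experimental design.** For $K=1$, our program is that of A-optimal design (Pukelsheim, 1993). Dereziński et al. (2019) use randomized designs to handle arbitrary noise in regression. The telescoping sum in our attack follows multilevel Monte Carlo (Giles, 2008).

## 3 Method

### 3.1 Problem Definition and Notation

The letters $c,C$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $Y_+$ for the positive part of a symmetric matrix. The vector $\xi$ is standard Gaussian in $\mathbb R^d$.

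Queries $q$ and responses $x$ range over finite sets $\mathcal Q$ and $\mathcal X$. A response may be a token or a whole sequence. The base model $P_0$ is public, and the teacher is
$$P_\theta(x\mid q)\propto P_0(x\mid q)\,e^{f_\theta(q,x)},\qquad \theta\in\mathbb R^d,\quad f_0=0.$$
We normalize $f$ so that the score $s(q,x)=\nabla f_\theta(q,x)|_{\theta=0}$ has mean zero under $P_0(\cdot\mid q)$. Put $\rho_\theta=f_\theta-\langle\theta,s\rangle$.

> **Assumption 1 (Smoothness).** There are a norm $\|\cdot\|$ and $\beta\in[0,1]$ such that, on the unit ball and for all $(q,x)$, the map $\theta\mapsto f_\theta$ is $C^3$ with
> $$|\nabla f_\theta[v]|\le\|v\|,\qquad |\nabla^k f_\theta[v_1,\dots,v_k]|\le\beta\prod_i\|v_i\|\quad(k=2,3).$$

Any family with $C^3$ log-probabilities satisfies this with a large multiple of the Euclidean norm. Softmax linear models have $\beta=0$. The secret parameter lies in $\Theta_r=\{\|\theta\|\le r\}$, where $r\le1$.

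Let $F_q(\theta)$ be the Fisher information of $P_\theta(\cdot\mid q)$, and let $F_q=F_q(0)=\mathbb E_0\,ss^\top$. Given a task distribution $\mu$ on queries, put $\bar F=\mathbb E_\mu F_q$ and $U=\bar F^{1/2}$. The *width* of a covariance matrix $\Sigma$ is
$$L(\Sigma)=\max\{1,(\mathbb E\|\Sigma^{1/2}\xi\|^2)^{1/2}\}.$$

**Definition of a lossless sampler.** A sampler is a randomized online algorithm that knows $\theta,K,T$ and sees the requests of all accounts. It is *lossless* if, for every $\theta\in\Theta_r$ and every fixed request sequence with at most $T$ queries per account, the responses within each account are independent with laws $P_\theta(\cdot\mid q)$.

The samplers we construct have a stronger property. A user who adapts to their own past responses also gets exactly the undefended transcript law. Using a fresh seed for each block of $T$ queries extends this to any horizon.

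**Definition of the distiller.** The distiller has $K$ accounts with at most $T$ queries each. When $K=\infty$ it may open any finite number. It knows the sampler's algorithm, has unlimited computation, and may choose each request using all earlier responses. It outputs any conditional distribution $\hat P$ and incurs the excess cross-entropy
$$\mathcal E(\theta,\hat P)=\mathbb E_{q\sim\mu}\,\mathrm{KL}\big(P_\theta(\cdot\mid q)\,\|\,\hat P(\cdot\mid q)\big).$$
The best enforceable error is
$$\mathcal R(K,T)=\sup_{\text{lossless samplers}}\ \inf_{\text{distillers}}\ \sup_{\theta\in\Theta_r}\ \mathbb E\,\mathcal E(\theta,\hat P).$$
Our attack does not depend on the sampler, so all bounds also hold with the first two operations exchanged.

### 3.2 A Warm-up Case: Gaussian Responses

For motivation, suppose that query $q$ returns $F_q^{1/2}\theta$ plus standard Gaussian noise. Take $\Sigma$ with $\Sigma^{1/2}F_q\Sigma^{1/2}\preceq I$ for all $q$, and draw $\vartheta=\theta+\Sigma^{1/2}\xi/\sqrt T$ once.

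If any $T$ fixed queries are answered by $F_q^{1/2}\vartheta$, the errors have joint covariance at most $I$. Private Gaussian noise can make up the difference. Each account then has the correct law, while all accounts together learn no more than $\vartheta$. This suggests the quantity
$$\kappa=\sup\{\operatorname{tr}(\bar F\Sigma):\ \Sigma\succeq0,\ \Sigma^{1/2}F_q\Sigma^{1/2}\preceq I\ \text{ for all }q\}.\tag{1}$$

Two difficulties remain. A Gaussian approximation of discrete responses is not lossless, and a correction that depends on $\theta$ can be exploited with enough accounts. Also, against a limited number of accounts the provider can do much better than (1).

### 3.3 The Minimax Limit

> **Definition 2 (Value of $K$ Accounts).** For $d\times d$ matrices $A$ and $\Gamma\succeq0$, let
> $$\operatorname{cost}_K(A,\Gamma)=\operatorname{tr}\Gamma+K\max_q\operatorname{tr}\,(A^\top F_qA-\Gamma)_+,$$
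> with $\infty\cdot0=0$. Define
> $$\Lambda_K=\sup\{(\operatorname{tr}UA)^2:\ \operatorname{cost}_K(A,\Gamma)\le1\}.$$

The columns of $A$ are directions in which the provider hides $\theta$. Information up to $\Gamma$ is shared among the accounts and is counted once. Information beyond $\Gamma$ is counted $K$ times. The dual program describes the attack.

> **Proposition 3 (Matrix-Valued Designs).** For finite $K$, $\Lambda_K$ is the minimum of $\sum_q\operatorname{tr}(W_qA^\top F_qA)$ over $A$, $W_q$ and $\lambda_q$ satisfying
> $$0\preceq W_q\preceq\lambda_qI,\qquad \sum_q\lambda_q\le K,\qquad \sum_qW_q\preceq I,\qquad \sum_qW_qA^\top F_q=U.\tag{2}$$
> Some minimizer has $\lambda_q>0$ for at most $3d^2$ queries. Moreover $\kappa\le\Lambda_K\le d$, and $\Lambda_K=\kappa$ for all $K\ge d$, including $K=\infty$.

Without the third constraint, one takes $W_q=\lambda_qI$ and recovers classical A-optimal design for $K$ independent accounts, with value $\Lambda_1/K$. In this program the whole effect of the defense is the constraint $\sum_qW_q\preceq I$.

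> **Theorem 4 (Local Minimax Limit).** Fix a family satisfying Assumption 1 and a task with $\bar F\ne0$. Let $r=r_T$ satisfy $rT^{1/2}\to\infty$ and $rT^{1/4}\to0$.
>
> 1. For all sufficiently large $T$ and all $K\in\{1,2,\dots,\infty\}$,
> $$c\,\frac{\Lambda_K}{T}\le\mathcal R(K,T)\le C\log^2(2d)\,\frac{\Lambda_K}{T}.$$
> 2. Uniformly over $3d^2\le K\le\infty$, we have $T\,\mathcal R(K,T)\to\kappa/2$ as $T\to\infty$.

The threshold on $T$ depends on the family, the task and the sequence $r_T$. The constants $c,C$ do not. Proposition 3 is proved in Appendix B. Theorem 4 is derived in Appendix F from the three nonasymptotic results below.

### 3.4 Lossless Sampling from Noisy Weights

> **Theorem 5 (One Noisy Copy Suffices).** Suppose Assumption 1 holds. Let $\Sigma\succ0$, let $\gamma,\varepsilon\in(0,1/2)$, and put $B=C_0L(\Sigma)^2/(\gamma\varepsilon)$. Assume $T\ge B^{C_1}$ and $r+B/\sqrt T\le1$, where $C_0,C_1$ are absolute constants. Assume also that
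> $$\Sigma^{1/2}F_q(w)\Sigma^{1/2}\preceq(1-\gamma)I\qquad\text{for all }q\text{ and all }\|w\|\le r+B/\sqrt T.$$
> Then there is a lossless sampler whose shared seed consists of $\xi$ and one coin, with the following property. On an event of the seed with probability at least $1-\varepsilon$, all responses to all accounts are generated from $\vartheta=\theta+\Sigma^{1/2}\xi/\sqrt T$, with no further access to $\theta$.

The proof is in Appendix C. The exceptional event is decided once, so its probability does not grow with the number of accounts.

Sampling independently from $P_\vartheta$ would not be lossless, since an account's cumulative score would fluctuate too much. Our sampler weights transcripts by a Gaussian factor that pulls this score toward zero. Averaging over $\xi$ cancels the factor, up to a small multiplicative error in one direction on every transcript. The exceptional event supplies the missing probability mass. This construction uses backward induction over transcripts and is not efficient.

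### 3.5 An Explicit Sampler against $K$ Accounts

Lemma 9 provides an absolute constant $r_0\in(0,1/4]$ and a random pair $(\omega,b)$ such that
$$\mathbb E\cos(\omega\delta+b)=2\sqrt e\,(e^\delta-1)\ \text{ for }|\delta|\le r_0,\qquad \Pr(|\omega|>t)\le Ce^{-c\sqrt t}.\tag{3}$$
Put $c_0=(40\,\mathbb E\omega^2)^{-1/2}$. Given $A$ and $\Gamma\succ0$, define
$$D_q=(A^\top F_qA-\Gamma)_+,\qquad u(q,x)=\Gamma^{1/2}(\Gamma+D_q)^{-1}A^\top s(q,x).$$

> **Algorithm 1 (Score-Coupled Rejection Sampling).** Draw one secret $\zeta\sim\mathcal N(0,I_d)$. Each account has a vector $m$ and a matrix $M$, both initially zero. To answer $q$, repeat the following until a response is returned.
>
> 1. Draw a proposal $x\sim P_0(\cdot\mid q)$ and an independent pair $(\omega,b)$.
> 2. Set $v=c_0\,\omega\,u(q,x)/\sqrt T$. If $M+vv^\top\not\preceq I/2$, declare an *overflow* and set $v=0$.
> 3. Draw $g\sim\mathcal N\big(v^\top(I-M)^{-1}(\zeta-m),\ 1-v^\top(I-M)^{-1}v\big)$.
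> 4. Update $m\leftarrow m+gv$ and $M\leftarrow M+vv^\top$.
> 5. Put $y=\omega\langle\theta,s(q,x)\rangle+g$. Return $x$ with probability $\big(\frac12+\frac14\cos(y+b)\big)e^{\rho_\theta(q,x)}$.

> **Theorem 6 (Security against $K$ Adaptive Accounts).** Suppose Assumption 1 holds, $r\le r_0$, $K<\infty$, $\Gamma\succ0$ and $\operatorname{cost}_K(A,\Gamma)\le1$. Then Algorithm 1 is lossless. Let $L=L(A\Gamma^{-1}A^\top)$, and assume
> $$T\ge\max\{CL^2\log^5(2dKT),\ 9L^2/r^2,\ \beta^2KL^4\}.$$
> Then there is a prior on $\Theta_r$ under which every distiller with $K$ accounts has
> $$\mathbb E\,\mathcal E(\theta,\hat P)\ge c\,\frac{(\operatorname{tr}UA)^2}{T}-C\,\frac{\beta^2L^4}{T^2}.$$

The proof is in Appendix D. To a single account, the variables $g$ are independent standard Gaussians. To a coalition, a shift of $\theta$ along $A$ looks almost the same as a shift of $\zeta$.

Each response takes at most five proposals on average. Given $F_q$ and the random draws, a proposal needs one evaluation of $s$ and $\rho_\theta$ and standard operations on $d\times d$ matrices. For softmax linear models both terms involving $\beta$ vanish.

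### 3.6 An Attack on Every Lossless Sampler

> **Theorem 7 (Random Halving Attack).** Suppose Assumption 1 holds. For all $K$ and $T$ there is a distiller such that, for every lossless sampler and every $\theta\in\Theta_r$,
> $$\mathbb E\,\mathcal E(\theta,\hat P)\le C\Big(\frac{\log^2(2d)}{T}+r^4\Big)\Lambda_K+C\beta^2r^4.$$
> If $K\ge3d^2$, there is also one with
> $$\big(2\,\mathbb E\,\mathcal E(\theta,\hat P)\big)^{1/2}\le e^{3r}\sqrt{\kappa/T}+Cr^2(\sqrt\kappa+\beta).$$
> In both cases the requests do not depend on the responses.

With $3d^2$ accounts, the distiller devotes one account to each query of the design in Proposition 3. With fewer accounts it uses random halving. Appendix E gives the algorithm and the proof.

## 4 Examples

### 4.1 A Softmax Output Layer

Let $P_\theta(x\mid q)\propto\exp\langle\theta_x,\phi(q)\rangle$ over $V\ge2$ tokens, with $\sum_x\theta_x=0$. Suppose the embeddings $\phi(q)\in\mathbb R^N$ are unit vectors with $\mathbb E_\mu\phi\phi^\top=I/N$. Then $d=(V-1)N$, $F_q=V^{-1}I_{V-1}\otimes\phi\phi^\top$ and $U=I/\sqrt{VN}$. With $k=\min\{K,N\}$,
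$$\Lambda_K=d/k.$$
For the lower bound, take $A=\sqrt V\,I$ and the better of $\Gamma=0$ and $\Gamma=I$, then rescale. For the upper bound, use $\lambda_q=k\mu(q)$, $W_q=\lambda_qI_{V-1}\otimes\phi\phi^\top$ and $A=\sqrt{VN}\,I/k$ in (2).

In the regime of Theorem 4, the effective sample size is therefore $\min\{K,N\}\,T$ up to the logarithmic factor. When the embeddings are coordinate vectors, $N$ counts buckets, and we recover the scale $NT$ suggested by Diao et al. In general $N$ is the embedding dimension, and the queries need not cluster at all.

The lower bound does not need $T\to\infty$. Use the norm $\|\theta\|=\max_{q,x}|\langle\theta_x,\phi(q)\rangle|$ and the pair $(\sqrt V I,(k/N)I)$, whose cost is at most $2(V-1)k$. Its width satisfies $L^2\le C(d/k)\log(2V|\mathcal Q|)$. After rescaling, Theorem 6 with $r=r_0$ gives $\mathcal R\ge cd/(kT)$ as soon as
$$T\ge C(d/k)\log(2V|\mathcal Q|)\log^5(2dKT).$$

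### 4.2 Protection Far above the Unlimited-Account Floor

One might expect $\Lambda_K$ to be comparable to the undefended value $\Lambda_1/K$ plus the floor $\kappa$. This fails by a polynomial factor.

Let $d=n^2$. Take a softmax linear family with $d$ queries of information $e_ie_i^\top$ and one query of information $I/n$, and let the task be this last query. Then $\kappa=n$ and $\Lambda_1\le n^2$. The pair $(A,\Gamma)=(I,I/n)$ gives $\Lambda_K\ge n^3/(n+K)$. At $K=\sqrt d$,
$$\Lambda_K\ge d/2,\qquad\text{whereas}\qquad\Lambda_1/K+\kappa\le2\sqrt d.$$

## 5 Conclusion and Future Work

For smooth teachers in the local regime, the Fisher matrices of the queries determine what a lossless defense can achieve. The characterization is sharp for $K\ge3d^2$ and holds within $O(\log^22d)$ for every $K$. We do not know whether that factor can be removed.

Our lower bounds extend to any larger teacher class, since the additional teachers can be served independently. Our upper bounds use the small neighborhood, and a global characterization remains open. We ran no experiments. Estimating $\Lambda_K$ for deployed models and making Algorithm 1 cheap at their scale are the main practical questions.

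## A Preliminaries

We use four published inequalities. Martingales start at zero.

- **Hilbert-space Azuma** (Pinelis, 1994). If a martingale $Z_t$ in a Hilbert space has increments of norm at most $a$, then $\Pr(\max_{t\le T}|Z_t|\ge z)\le2e^{-z^2/(2Ta^2)}$.
- **Matrix Freedman** (Tropp, 2011). Suppose a symmetric $d\times d$ martingale has increments $\preceq aI$, whose conditional second moments sum to at most $\sigma^2I$. Then its largest eigenvalue ever reaches $z$ with probability at most $d\exp(-z^2/(2\sigma^2+2az/3))$.
- **Matrix Chernoff** (Tropp, 2015). For independent $d\times d$ matrices $0\preceq Y_i\preceq aI$, we have $\mathbb E\|\sum Y_i\|_{\rm op}\le2\|\sum\mathbb EY_i\|_{\rm op}+a\log d$.
- **Anderson's inequality** (1955). Translating a symmetric convex set cannot increase its measure under a centered Gaussian.

We also need three facts about widths. Let $\nu(v)=\|\Phi v\|$ for a square matrix $\Phi$, and suppose $\mathbb E\nu(\xi)^2\le L^2$. With $\|\cdot\|_*$ the nuclear norm,
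$$\nu(v)\le L|v|;\qquad |\langle a,\cdot\rangle|\le\nu\ \Rightarrow\ |a|\le L;\qquad |v^\top Dv'|\le\nu(v)\nu(v')\ \ \forall v,v'\ \Rightarrow\ \|D\|_*\le L^2.\tag{4}$$
The first is Jensen's inequality conditionally on $\langle\xi,v\rangle$. The second follows from $|a|^2=\mathbb E\langle a,\xi\rangle^2$. For the third, write $\|D\|_*=\mathbb E\,\xi^\top DQ\xi$ with $Q$ orthogonal, and apply Cauchy–Schwarz.

> **Lemma 8 (Reduction to Quadratic Loss).** Suppose Assumption 1 holds.
>
> 1. For $\theta,\theta'\in\Theta_r$, we have $\sqrt{2\mathcal E(\theta,P_{\theta'})}\le e^{2r}(|U(\theta-\theta')|+\beta r^2)$.
> 2. For any prior on $\Theta_r$ and any observation, there is an estimator $\hat\theta$ with $|U\hat\theta|\le2r$ such that every student based on that observation has
> $$\sqrt{2\,\mathbb E\,\mathcal E(\theta,\hat P)}\ge e^{-2r}\Big(\sqrt{\mathbb E|U(\hat\theta-\theta)|^2}-\beta r^2\Big).$$

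*Proof.* Fix $q$ and functions $f,f'$ bounded by $2r$. Let $P^t\propto P_0e^{f+t(f'-f)}$. Taylor's formula for the log-partition function gives
$$\mathrm{KL}(P^0\|P^1)=\int_0^1(1-t)\operatorname{Var}_{P^t}(f-f')\,dt.$$
Since $P^t/P_0\in[e^{-4r},e^{4r}]$, this is within a factor $e^{4r}$ of $\frac12\operatorname{Var}_{P_0}(f-f')$.

In the seminorm $(\mathbb E_\mu\operatorname{Var}_{P_0})^{1/2}$, the function $\langle\theta,s\rangle$ has length $|U\theta|$, and $\rho_\theta$ has length at most $\beta r^2/2$. This proves part 1.

For part 2, the optimal student is the posterior mean of $P_\theta$. It equals $P_0e^{f'}$ with $|f'|\le2r$. Let $\langle\hat\theta,s\rangle$ be the orthogonal projection of $f'$ onto the span of the scores. Then $f_\theta-f'$ has length at least $|U(\hat\theta-\theta)|-\beta r^2$, and Minkowski's inequality finishes the proof. ∎

> **Lemma 9 (Random Cosines).** There are $r_0\in(0,1/4]$ and a random pair $(\omega,b)$ satisfying (3).

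*Proof.* There is a compactly supported real function $\chi$ of Gevrey class 2 that equals 1 on $[-1,1]$. Compactly supported functions of this class have Fourier transforms of size $O(e^{-c\sqrt{|\omega|}})$, and the class is closed under multiplication by analytic functions (Rodino, 1993).

Write
$$h(\delta):=2\sqrt e\,\chi(\delta/r_0)(e^\delta-1)=\int\hat h(\omega)e^{i\omega\delta}\,d\omega.$$
The function $t\mapsto h(r_0t)$ has fixed support and $C^2$ norm $O(r_0)$. Since $\int|\hat h|$ is invariant under dilation, it is at most 1 for small $r_0$. Draw $\omega$ from the sub-probability density $|\hat h|$ and set $b=\arg\hat h(\omega)$. With the remaining probability take $(\omega,b)=(0,\pi/2)$. ∎

## B Proof of Proposition 3

**Step 1: Weak duality.** First,
$$(\operatorname{tr}UA)^2\le d\,\mathbb E_\mu\operatorname{tr}(A^\top F_qA)\le d\operatorname{cost}_K(A,\Gamma),$$
so $\Lambda_K\le d$. Now let (2) hold and let $\operatorname{cost}_K(A',\Gamma)\le1$. The first three constraints give $\sum_q\operatorname{tr}(W_qA'^\top F_qA')\le1$. The fourth, with Cauchy–Schwarz, gives
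$$(\operatorname{tr}UA')^2=\Big(\sum_q\operatorname{tr}(W_qA^\top F_qA')\Big)^2\le\sum_q\operatorname{tr}(W_qA^\top F_qA).$$

**Step 2: Strong duality.** Replacing $(A,\Gamma)$ by $(aA,a^2\Gamma)$ multiplies the cost by $a^2$. Hence $\Lambda_K$ is the supremum of $2\operatorname{tr}UA-\operatorname{tr}\Gamma-Kt$ subject to
$$\Gamma,D_q\succeq0,\qquad A^\top F_qA\preceq\Gamma+D_q,\qquad\operatorname{tr}D_q\le t.$$
This program is convex, strictly feasible and has finite value. So there are multipliers $W_q\succeq0$ and $\lambda_q\ge0$ for which $\Lambda_K$ is the supremum, over $A$, $t$ and $\Gamma,D_q\succeq0$, of
$$2\operatorname{tr}UA-\sum_q\operatorname{tr}(W_qA^\top F_qA)+\operatorname{tr}\Big[\Big(\sum_qW_q-I\Big)\Gamma\Big]+\sum_q\operatorname{tr}[(W_q-\lambda_qI)D_q]+\Big(\sum_q\lambda_q-K\Big)t.$$
Finiteness forces the first three constraints of (2). The concave quadratic in $A$ is bounded above, so it has a maximizer. Stationarity is the fourth constraint, and the maximum is $\sum_q\operatorname{tr}(W_qA^\top F_qA)=\operatorname{tr}UA$.

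The triples $(W_qA^\top F_q,W_q,\lambda_q)$ lie in a space of dimension at most $3d^2$. By Carathéodory's theorem for cones, we can rescale them so that at most $3d^2$ are nonzero and their sum is unchanged. This preserves (2) and the value $\operatorname{tr}UA$.

**Step 3: Large $K$.** For $K=\infty$, repeat Step 2 with $D_q=0$ and without $t$. The resulting $W_q$, together with $\lambda_q=\operatorname{tr}W_q$, satisfy (2) for $K=d$. So $\Lambda_d\le\Lambda_\infty$. Since $\Lambda_K$ is nonincreasing, it is constant for $K\ge d$.

If $\Sigma$ is feasible in (1), the pair $(A,\Gamma)=(\Sigma U,U\Sigma U)$ has $\operatorname{cost}_\infty=\operatorname{tr}UA=\operatorname{tr}(\bar F\Sigma)$. Thus $\Lambda_\infty\ge\kappa$. Conversely, suppose $A^\top F_qA\preceq\Gamma$ for all $q$, where by approximation $\Gamma\succ0$. Then $\Sigma=A\Gamma^{-1}A^\top$ is feasible in (1), and $(\operatorname{tr}UA)^2\le\operatorname{tr}(\bar F\Sigma)\operatorname{tr}\Gamma$. Thus $\Lambda_\infty\le\kappa$. ∎

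## C Proof of Theorem 5

We describe the service of one account in sequence form (Koller, Megiddo and von Stengel, 1994). A *responder* is a function $S\ge0$ on histories $h=(q_1,x_1,\dots,q_t,x_t)$, $t\le T$, such that
$$S(\emptyset)=1,\qquad\sum_xS(h,q,x)=S(h)\quad\text{for all }q\text{ and all }h\text{ with }t<T.\tag{5}$$
It answers $x$ with probability $S(h,q,x)/S(h)$. The undefended teacher is the responder $P_\theta(h)=\prod_tP_\theta(x_t\mid q_t)$. We write $\tau$ for a history of length $T$, and ignore responses of probability zero.

**Step 1: Rescaling.** Use coordinates $w$ in which the parameter is $\Sigma^{1/2}w/\sqrt T$. Let $w_0$ be the true teacher, so that $\vartheta$ becomes $w_0+\xi$. Put $\nu(v)=\|\Sigma^{1/2}v\|$ and $L=L(\Sigma)$. We only use points with $\nu(w)\le r\sqrt T+B$, where the hypotheses apply.

By Assumption 1, for $k\le3$ the $k$-th derivative of $\log P_w(x\mid q)$ is bounded by $CT^{-k/2}\prod_i\nu(v_i)$. Let $z_t$ and $-O_t$ be the gradient and Hessian of $\log P_w(x_t\mid q_t)$. Under $P_w$, conditionally on the past and $q_t$,
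$$\mathbb Ez_t=0,\qquad M_t:=\mathbb Ez_tz_t^\top=\mathbb EO_t\preceq(1-\gamma)I/T.$$
By (4), $|z_t|\le CL/\sqrt T$ and $\|O_t\|_*,\|M_t\|_*\le CL^2/T$.

Let $Z_w,O_w,M_w$ be the sums of these terms over $t\le T$. Call $\tau$ *regular at $w$* if
$$|Z_w|\le B,\qquad\|O_w-M_w\|_F+|\operatorname{tr}(O_w-M_w)|\le B^2/\sqrt T.$$
For symmetric $M\prec I$ define
$$\Psi(z,M)=\det(I-M)^{-1/2}\exp\big(-\tfrac12z^\top(I-M)^{-1}z\big),$$
and put
$$H_w(\tau)=P_w(\tau)\,\Psi(Z_w,M_w)\,\mathbf 1\{\tau\text{ is regular at }w\}.$$
Call a quantity *negligible* if it is $O(B^C/\sqrt T)$. For $C_1$ large, each negligible quantity below is at most $\gamma\varepsilon/100$.

**Step 2: $H_w$ has almost full mass under every strategy.** Fix a deterministic adaptive query strategy and generate responses from $P_w$. Let $z,M$ be the partial sums before step $t$. Suppose $|z|\le B$, and put $G=(I-M)^{-1}$, so that $\|G\|_{\rm op}\le1/\gamma$. Expanding the determinant and the inverse gives
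$$\log\frac{\Psi(z+z_t,M+M_t)}{\Psi(z,M)}=-z^\top Gz_t-\tfrac12z_t^\top Gz_t+\tfrac12\operatorname{tr}(GM_t)-\tfrac12z^\top GM_tGz+O(B^CT^{-3/2}).$$
The ratio itself is therefore $1+\frac12(z^\top Gz_t)^2$ plus the right side. In conditional expectation the linear term vanishes and the four second-order terms cancel in pairs. So the ratio has conditional mean $1+O(B^CT^{-3/2})$.

Stop when the partial score first exceeds $B$ in norm, or at time $T$. Since $\Psi(0,0)=1$, the stopped value of $\Psi$ has mean at least $1-\varepsilon/8$.

At all times $\Psi\le e^{\operatorname{tr}M/(2\gamma)}\le e^{CL^2/\gamma}$. Apply the Hilbert-space Azuma inequality to the increments $z_t$ and $(O_t-M_t,\operatorname{tr}(O_t-M_t))$. The probability of stopping early or ending irregular is at most $4e^{-cB^2/L^2}$. For $C_0$ large, this event contributes at most $\varepsilon/8$ to the mean. Hence
$$\sum_{\tau\text{ consistent with the strategy}}H_w(\tau)\ge1-\varepsilon/4.\tag{6}$$

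**Step 3: A responder below $H_w$.** Define $\mathcal V(\tau)=H_w(\tau)$ and, backward in time, $\mathcal V(h)=\min_q\sum_x\mathcal V(h,q,x)$. Applying (6) to the minimizing strategy gives $\mathcal V(\emptyset)\ge1-\varepsilon/4$.

Let $S_w$ answer $x$ with probability proportional to $\mathcal V(h,q,x)$. It reaches only histories with $\mathcal V>0$, and this probability is at most $\mathcal V(h,q,x)/\mathcal V(h)$. Multiplying along a history,
$$S_w(\tau)\le H_w(\tau)/(1-\varepsilon/4).\tag{7}$$
The responder $S_w$ is a measurable function of $w$ alone.

**Step 4: Averaging over the noise.** Let $\varphi$ be the standard Gaussian density. We claim that for every $\tau$,
$$\int_{\nu(\xi)\le B}H_{w_0+\xi}(\tau)\,\varphi(\xi)\,d\xi\le(1+\varepsilon/4)P_{w_0}(\tau).\tag{8}$$
Write $Z=Z_{w_0}$ and $O=O_{w_0}$. Consider $w=w_0+\xi$ with $\nu(\xi)\le B$ at which $\tau$ is regular. If there is no such $w$, the claim is trivial. By Taylor's formula and (4), the following hold with negligible errors:
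$$\log\frac{P_w(\tau)}{P_{w_0}(\tau)}\approx\langle Z,\xi\rangle-\tfrac12\xi^\top O\xi,\qquad Z_w\approx Z-O\xi,\qquad O_w\approx O.$$
The last two errors are measured in the Euclidean and nuclear norms.

By regularity, $D=M_w-O$ then has negligible operator norm and negligible trace. Every $M'$ on the segment from $O$ to $M_w$ thus satisfies $M'\preceq(1-\gamma/2)I$ and $\|M'\|_*\le CL^2$. The derivative of $\log\det(I-M')$ along this segment has size
$$|\operatorname{tr}((I-M')^{-1}D)|\le|\operatorname{tr}D|+(2/\gamma)\|M'\|_*\|D\|_{\rm op},$$
which is negligible. Since $|Z_w|\le B$, the quadratic form in $\Psi$ also changes negligibly. So $\log\Psi(Z_w,M_w)\approx\log\Psi(Z-O\xi,O)$.

The integrand in (8) is therefore at most $(1+\varepsilon/4)P_{w_0}(\tau)$ times
$$\varphi(\xi)\,e^{\langle Z,\xi\rangle-\xi^\top O\xi/2}\,\Psi(Z-O\xi,O)=\frac{\exp\big(-\frac12(\xi-Z)^\top(I-O)^{-1}(\xi-Z)\big)}{(2\pi)^{d/2}\det(I-O)^{1/2}}.$$
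The equality uses $I+O(I-O)^{-1}=I+O+O^2(I-O)^{-1}=(I-O)^{-1}$. The right side is a probability density in $\xi$, which proves (8).

**Step 5: Exact losslessness.** Let $\alpha=(1-\varepsilon/4)/(1+\varepsilon/4)$, and toss a coin with success probability $\alpha$. Let $\mathcal G$ be the event that it succeeds and $\nu(\xi)\le B$. By Markov's inequality, $1-\varepsilon\le\Pr(\mathcal G)<1$. Define
$$S'=\frac{P_{w_0}-\mathbb E[\mathbf 1_{\mathcal G}S_{w_0+\xi}]}{1-\Pr(\mathcal G)}.$$
This function satisfies the linear equations (5). It is nonnegative on full histories by (7) and (8), and hence on all histories. So $S'$ is a responder.

On $\mathcal G$, serve each account with its own independent run of $S_{w_0+\xi}$. Otherwise serve each account with $S'$. Averaged over the seed, every account faces exactly $P_{w_0}$. ∎

## D Proof of Theorem 6

Put $\Phi=A\Gamma^{-1/2}$, so that $\mathbb E\|\Phi\xi\|^2\le L^2$. We have $A^\top F_qA\preceq\Gamma+D_q$, and the cost bound gives $\operatorname{tr}\Gamma\le1$ and $\operatorname{tr}D_q\le1/K$. Using (4), it follows that
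$$\mathbb E_0uu^\top\preceq I,\qquad\max\{|u|,|A^\top s|\}\le|\Phi^\top s|\le L.\tag{9}$$
Also $A^\top s-\Gamma^{1/2}u=D_q(\Gamma+D_q)^{-1}A^\top s$, so
$$\mathbb E_0|A^\top s-\Gamma^{1/2}u|^2\le\operatorname{tr}\big(D_q(\Gamma+D_q)^{-1}D_q\big)\le1/K.\tag{10}$$
Since $|\rho_\theta|\le r_0^2/2$, every acceptance probability lies in $[1/5,4/5]$. The overflow rule keeps the variance in line 3 at least $1/2$.

**Step 1: Losslessness.** Consider one account whose queries depend only on its own past. We claim that, given that past and the account's internal variables, $\zeta\sim\mathcal N(m,I-M)$.

This holds initially. If it holds before line 3, then $g$ is conditionally $\mathcal N(0,1)$ and has covariance $v$ with $\zeta$. Conditioning on $g$ gives the update in line 4. The acceptance coin carries no further information about $\zeta$, so the claim follows by induction.

Thus $g$ is standard Gaussian and independent of the past and of $(x,\omega,b)$. Since $\mathbb E\cos(a+g)=e^{-1/2}\cos a$, equation (3) shows that, given the past, proposal $x$ is accepted with probability
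$$\big(\tfrac12+\tfrac12(e^{\langle\theta,s\rangle}-1)\big)e^{\rho_\theta}=\tfrac12e^{f_\theta(q,x)}.$$
The algorithm is therefore exact rejection sampling for $P_\theta(\cdot\mid q)$.

**Step 2: Overflows are rare under any attack.** Fix $\theta$, $\zeta$, a distiller and one of its accounts. Let $n$ be the number of proposals made for that account, and put $\ell=\log(2dKT)$.

Each proposal is accepted with conditional probability at least $1/5$. So $\mathbb En\le5T$, and $\Pr(n>j)\le e^{-j/40}$ for $j\ge10T$. With (3), this shows that outside an event of probability $\frac12(KT)^{-2}$, we have $n\le10T$ and all $|\omega_j|\le C\ell^2$.

Consider the matrices $vv^\top\mathbf 1\{|\omega|\le C\ell^2\}$ for the first $10T$ proposals, with $v$ taken before the overflow test. Each triple $(x,\omega,b)$ is drawn afresh, whatever the distiller knows. By (9), these matrices have norm at most $a=C\ell^4L^2/T$, and their conditional means sum to at most $I/4$.

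By matrix Freedman with $\sigma^2=a/4$, their sum is $\preceq I/2$ except with probability $de^{-c/a}$. Since $T\ge CL^2\ell^5$ with $C$ large,
$$\Pr(\text{the account ever overflows})\le(KT)^{-2}.\tag{11}$$
Minkowski's inequality also gives
$$\Big\|\sum_{j\le n}\omega_j^2\Big\|_{L^2}\le(\mathbb E\omega^4)^{1/2}\sum_j\Pr(n\ge j)^{1/2}\le CT.\tag{12}$$

**Step 3: The prior.** Let $\theta=\Phi\eta/\sqrt T$, where $\eta$ is independent of $\zeta$ and has density proportional to
$$e^{-|\eta|^2/2}\,\chi(\eta)^2,\qquad\chi(\eta)=\min\{1,(3-\|\Phi\eta\|/L)_+\}.$$
Then $\|\theta\|\le3L/\sqrt T\le r$. By (4), $\chi$ is 1-Lipschitz, and by Markov's inequality $\mathbb E\chi(\xi)^2\ge3/4$. The Fisher information of this density along a vector $v$ is thus at most $\frac43\mathbb E(|\langle\xi,v\rangle|+2|v|)^2\le C|v|^2$.

Let $\partial_i$ be the derivative in $(\eta,\zeta)$ along $(\Gamma^{1/2}e_i,\,-\Gamma^{1/2}e_i/c_0)$. Then $\partial_i\theta=Ae_i/\sqrt T$. The prior information of $(\eta,\zeta)$, summed over these $d$ directions, is at most $C\operatorname{tr}\Gamma\le C$.

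**Step 4: Information in the transcript.** Reveal to the distiller every tuple $(x,\omega,b,y)$ and every acceptance bit. This can only help it. The vectors $v$ and matrices $M$ are functions of this enlarged transcript.

Its likelihood is a product of Gaussian densities for the $y$'s, Bernoulli factors for the acceptance bits, and factors free of $(\eta,\zeta)$. The scores of these factors are martingale differences. By Fatou's lemma, the Fisher information is at most the expected sum of their conditional informations.

*Gaussian factors.* Consider one account, and index its proposals by $j$. Substitute $g_l=y_l-\omega_l\langle\theta,s_l\rangle$ in $m$. The conditional mean of $y_j$ is then affine in $(\theta,\zeta)$. Its slope and the conditional variance depend only on $(v_l,\omega_l,s_l)_{l\le j}$. We may therefore compute the sum of the conditional informations as if that sequence were fixed.

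For a fixed sequence, let $\mathbf V$ have rows $v_j^\top$. The computation in Step 1 shows that $(g,\zeta)$ is jointly Gaussian, with standard marginals and cross-covariance $\mathbf V$. So, given $(\theta,\zeta)$, the vector $y$ is Gaussian with means $\omega_j\langle\theta,s_j\rangle+\langle v_j,\zeta\rangle$ and covariance $I-\mathbf V\mathbf V^\top\succeq I/2$. The sum of the conditional informations, over all $d$ directions, is at most $2\sum_j|a_j|^2$, where
$$a_j=\big(\partial_i[\omega_j\langle\theta,s_j\rangle+\langle v_j,\zeta\rangle]\big)_{i\le d}=\begin{cases}\omega_j(A^\top s_j-\Gamma^{1/2}u_j)/\sqrt T&\text{without overflow},\\ \omega_jA^\top s_j/\sqrt T&\text{at an overflow}.\end{cases}$$
By (10) and $\mathbb En\le5T$, the first case contributes at most $C/K$ in expectation. By (9), (11), (12) and Cauchy–Schwarz, the second contributes at most $CL^2/(KT)\le C/K$. The total over $K$ accounts is at most $C$.

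*Bernoulli factors.* Given $y$, the acceptance probability depends on the parameters only through $\rho_\theta$. Assumption 1 gives $|\nabla\rho_\theta[v]|\le\beta\|\theta\|\|v\|$. By (4) and $\Gamma\preceq I$, one bit contributes at most
$$4|A^\top\nabla\rho_\theta|^2/T\le36\beta^2L^4/T^2.$$
There are at most $5KT$ bits on average, so the total is at most $C\beta^2KL^4/T\le C$.

Let $p$ be the joint density of $(\eta,\zeta)$ and the transcript. Together with Step 3, we have shown that $\sum_i\mathbb E(\partial_i\log p)^2\le C$.

**Step 5: The van Trees argument.** We follow Gill and Levit (1995). Let $\hat\theta$ be the estimator of Lemma 8, applied with radius $3L/\sqrt T$. The density $p$ is locally Lipschitz in $(\eta,\zeta)$, each $\partial_ip$ is integrable, and $U(\hat\theta-\theta)$ is bounded on the support of $p$. Integration by parts and Cauchy–Schwarz give
$$\frac{|\operatorname{tr}UA|}{\sqrt T}=\Big|\sum_i\mathbb E\big[(U(\hat\theta-\theta))_i\,\partial_i\log p\big]\Big|\le C\sqrt{\mathbb E|U(\hat\theta-\theta)|^2}.$$
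The theorem follows from Lemma 8 and the inequality $(a-a')_+^2\ge a^2/2-a'^2$ for $a,a'\ge0$. ∎

## E Proof of Theorem 7

We may assume $K<\infty$, since $\Lambda_K$ is constant for $K\ge d$. Take a minimizer $(A,W_q,\lambda_q)$ from Proposition 3 that uses at most $3d^2$ queries. Write $Y_q=A^\top F_qA$ and $\Lambda=\Lambda_K=\sum_q\operatorname{tr}(W_qY_q)$.

We construct an estimate $\hat\psi$ of $U\theta$. The student is $P_{\hat\theta}$, where $\hat\theta\in\Theta_r$ minimizes $|U\hat\theta-\hat\psi|$. By convexity of $\Theta_r$ and Lemma 8,
$$\sqrt{2\mathcal E(\theta,P_{\hat\theta})}\le e^{2r}(|\hat\psi-U\theta|+\beta r^2).\tag{13}$$

**Step 1: Moments and bias.** For matrices $W_i\succeq0$ and any vectors $z_i$, Cauchy–Schwarz gives
$$\Big|\sum_iW_iz_i\Big|^2\le\Big\|\sum_iW_i\Big\|_{\rm op}\sum_iz_i^\top W_iz_i.\tag{14}$$
Put $\bar z(q)=A^\top\mathbb E_\theta s(q,\cdot)$ and $\Delta_q=\bar z(q)-A^\top F_q\theta$. We have $P_\theta/P_0\le e^{2r}$ and $P_\theta/P_0=1+\langle\theta,s\rangle+O(r^2)$. Hence, using Cauchy–Schwarz for the last two bounds,
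$$\operatorname{Cov}_\theta(A^\top s)\preceq e^{2r}Y_q,\qquad\bar z(q)\bar z(q)^\top\preceq Cr^2Y_q,\qquad\Delta_q\Delta_q^\top\preceq Cr^4Y_q.\tag{15}$$
By (2) and (14), the vector $\psi=\sum_qW_q\bar z(q)$ satisfies
$$|\psi-U\theta|^2\le Cr^4\Lambda.\tag{16}$$

**Step 2: The case $K\ge3d^2$.** Give each query of the design its own account, and ask it $T$ times. Let $z_q$ be the average of $A^\top s$ over the responses, and put $\hat\psi=\sum_qW_qz_q$.

By losslessness, $z_q$ has mean $\bar z(q)$ and covariance at most $e^{2r}Y_q/T$. For any dependence between accounts, (14) gives $\mathbb E|\hat\psi-\psi|^2\le e^{2r}\kappa/T$. With (13) and (16), this proves the second claim.

**Step 3: Slots for general $K$.** Each account receives $2^J$ slots. Slot $i$ has a query $q_i$ and a weight $0\preceq\widetilde W_i\preceq2I$, chosen so that
$$\mathbb E\,2^{-J}\sum_{i:\,q_i=q}\widetilde W_i=W_q\quad\text{for every }q.\tag{17}$$
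Let $J_0=\lceil\log_2(6d^2)\rceil$. There are two cases.

- If $T\ge4^{J_0}$, take $J=J_0$. Give each query with $\lambda_q>0$ exactly $k_q=\lceil2^{J-1}\lambda_q\rceil$ slots of weight $2^JW_q/k_q$. This uses at most $2^{J-1}K+3d^2\le2^JK$ slots. The rest get weight zero.
- Otherwise take $J=\lfloor\log_4T\rfloor$. Independently, each slot gets query $q$ and weight $W_q/\lambda_q$ with probability $\lambda_q/K$. With the remaining probability it gets weight zero.

In both cases $J+1\le C\log(2d)$ and $(J+1)2^J\le4^J\le T$.

Put $\psi'=2^{-J}\sum_i\widetilde W_i\bar z(q_i)$. In the first case $\psi'=\psi$. In the second, $\psi'$ has mean $\psi$, and independence and (15) give
$$\mathbb E|\psi'-\psi|^2\le2^{-J}\sum_q\bar z(q)^\top W_q\bar z(q)\le Cr^2\Lambda/\sqrt T\le C(r^4+1/T)\Lambda.\tag{18}$$

> **Algorithm 2 (Random Halving).** Let $S_J$ be the set of all slots. For $j=J,\dots,0$:
>
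> 1. For each $i\in S_j$, ask $q_i$ from its account $T_j=\lfloor T/((J+1)2^j)\rfloor$ times. Let $z_i^j$ be the average of $A^\top s$ over these responses.
> 2. If $j>0$, pair up the slots of $S_j$ within each account in a fixed order. Form $S_{j-1}$ by keeping one slot of each pair, using fresh fair coins.
>
> Output
> $$\hat\psi=\sum_{i\in S_0}\widetilde W_iz_i^0+\sum_{j=1}^J\Big(2^{-j}\sum_{i\in S_j}\widetilde W_iz_i^j-2^{1-j}\sum_{i\in S_{j-1}}\widetilde W_iz_i^j\Big).$$

Each account makes at most $T$ queries, and $T_j\ge T/(2(J+1)2^j)$.

**Step 4: Error decomposition.** Write $z_i^j=\bar z(q_i)+n_i^j$. The mean terms telescope, so
$$\hat\psi=\psi'+\Xi_0+\sum_{j=1}^J\Xi_j,$$
where
$$\Xi_0=\sum_{i\in S_0}\widetilde W_in_i^0,\qquad\Xi_j=2^{-j}\sum_{\text{pairs }\{i,i'\}\subset S_j}\pm\big(\widetilde W_in_i^j-\widetilde W_{i'}n_{i'}^j\big)\quad(j\ge1).$$
The signs are the coins of level $j$.

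Given all the distiller's randomness, the request sequence is fixed. By losslessness and (15), the conditional second-moment matrix of $n_i^j$ is at most $e^{2r}Y_{q_i}/T_j$. Each slot belongs to $S_j$ with probability $2^{j-J}$, independently of its contents. So (17) gives
$$\mathbb E\sum_{i\in S_j}\operatorname{tr}(\widetilde W_iY_{q_i})=2^j\Lambda.\tag{19}$$

**Step 5: The halving terms.** The coins of level $j$ are tossed after all responses of that level have been returned. Because the sampler is online, they are independent of those responses and of everything earlier.

The terms $\Xi_1,\dots,\Xi_J$ are therefore orthogonal, and so are the summands within each of them. Using $\widetilde W_i^2\preceq2\widetilde W_i$ and (19),
$$\mathbb E|\Xi_j|^2\le4^{1-j}\,\mathbb E\sum_{i\in S_j}(n_i^j)^\top\widetilde W_in_i^j\le\frac{C\Lambda}{2^jT_j}\le\frac{C(J+1)\Lambda}{T}.$$
Their sum has second moment at most $C\log^2(2d)\Lambda/T$.

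**Step 6: The last level.** The $K$ surviving slots are independent, one per account, and $\mathbb E\sum_{i\in S_0}\widetilde W_i\preceq I$ by (17). Condition on any one survivor and apply matrix Chernoff to the others. The conditional mean of $\|\sum_{i\in S_0}\widetilde W_i\|_{\rm op}$ is then at most $4+2\log d$. By (14) and (19),
$$\mathbb E|\Xi_0|^2\le\frac{e^{2r}}{T_0}\,\mathbb E\Big[\Big\|\sum_{i\in S_0}\widetilde W_i\Big\|_{\rm op}\sum_{i\in S_0}\operatorname{tr}(\widetilde W_iY_{q_i})\Big]\le\frac{C\log^2(2d)\Lambda}{T}.$$
Combining Steps 5 and 6 with (13), (16) and (18) proves the first claim. ∎

## F Proof of Theorem 4

Since $\bar F\ne0$, we have $\Lambda_K\ge\kappa>0$. Both upper bounds follow from Theorem 7 and $Tr^4\to0$.

**Step 1: The sharp lower bound, for all $K$.** Fix $\gamma,\varepsilon\in(0,1/2)$ and $\Sigma\succ0$ with $\Sigma^{1/2}F_q\Sigma^{1/2}\preceq(1-2\gamma)I$ for all $q$. By continuity of $F_q(\cdot)$, Theorem 5 applies for large $T$. Use its sampler.

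Fix $n,a>0$ and draw $\theta\sim\mathcal N(0,n\Sigma/T)$. Our prior is this law conditioned on $\Theta_r$. Since $r\sqrt T\to\infty$, the event $\mathcal G'=\mathcal G\cap\{\theta\in\Theta_r\}$ has probability at least $1-2\varepsilon$ for large $T$.

Take any distiller, and let $\hat\theta$ be the estimator of Lemma 8 for its view. On $\mathcal G'$, this estimator agrees with a randomized function $\tilde\theta$ of $\vartheta$ alone. Under the unconditioned law, $\sqrt T\theta$ given $\vartheta$ is Gaussian with covariance $\frac n{n+1}\Sigma$. Anderson's inequality gives
$$T\,\mathbb E_{\rm prior}|U(\hat\theta-\theta)|^2\ge\mathbb E\big[\mathbf 1_{\mathcal G'}\min\{T|U(\tilde\theta-\theta)|^2,a\}\big]\ge\mathbb E\min\Big\{\tfrac n{n+1}|U\Sigma^{1/2}\xi|^2,a\Big\}-2\varepsilon a.$$
Apply Lemma 8, using $r^2\sqrt T\to0$. Let $T\to\infty$, then $\varepsilon\to0$, then $a,n\to\infty$. This yields
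$$\liminf_{T\to\infty}\ \inf_K\ T\,\mathcal R(K,T)\ge\tfrac12\operatorname{tr}(\bar F\Sigma).$$
Every feasible point of (1) is a limit of matrices $\Sigma$ of the kind considered. So the right side can be made arbitrarily close to $\kappa/2$. This proves part 2. Since $\Lambda_K=\kappa$ for $K\ge d$, it also proves part 1 for those $K$.

**Step 2: The case $K<d$.** For each of these finitely many $K$, choose $(A,\Gamma)$ with $\Gamma\succ0$, $\operatorname{cost}_K(A,\Gamma)\le1$ and $(\operatorname{tr}UA)^2\ge\Lambda_K/2$. Such a pair is obtained from a nearly optimal one by adding a small multiple of $I$ to $\Gamma$ and rescaling.

Its width does not depend on $T$. For large $T$ the conditions of Theorem 6 hold, and the term $C\beta^2L^4/T^2$ is less than half of the main term. Hence $\mathcal R(K,T)\ge c\Lambda_K/T$. ∎
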